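# The rate of convergence of the double Newton step for algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the derivative of an algebraic Riccati equation is singular at the maximal solution, Guo and Lancaster proposed testing a doubled step alongside each Newton step. We determine how fast these double steps converge. Assume the usual stabilizability and solvability conditions, and let the imaginary closed-loop eigenvalues be semisimple. Then, from every stabilizing initial matrix, either the $k$th error is $2^{-k^2/2+O(k)}$ or the convergence is R-quadratic. We characterize the equations for which the second alternative always holds. For all the others, the first holds from almost every stabilizing initial matrix. With errors of size $\delta$ in each step and a suitable tolerance, the method attains accuracy $\delta^{1-o(1)}$, although such perturbations can move the solution by order $\delta^{1/2}$. Without semisimplicity, superlinear convergence is impossible.

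## 1. Introduction and review

Consider the equation

$$\mathcal R(X)=XDX-XA-A^TX-C=0 \tag{1.1}$$

on the space $\mathcal S$ of real symmetric $n\times n$ matrices, where $A$ is real and $C,D\in\mathcal S$. We assume throughout that $D\ge0$, that $(A,D)$ is stabilizable, and that $\mathcal R(X)\le0$ for some $X\in\mathcal S$. Let $\Omega$ be the open set of those $X\in\mathcal S$ for which $A-DX$ is stable, that is, has all its eigenvalues in the open left half-plane. Newton's method is

$$X_{k+1}=X_k-(\mathcal R'_{X_k})^{-1}\mathcal R(X_k),\qquad k=0,1,\dots.$$

**Theorem 1.1** (cf. [12, Chapter 9], [7, Theorems 1.1 and 1.2]). *Equation (1.1) has a maximal solution $X_+$, and the spectrum of $A_+=A-DX_+$ lies in the closed left half-plane. If $X_0\in\Omega$, then every $X_k$ is defined and lies in $\Omega$, $X_1\ge X_2\ge\cdots$, and $X_k\to X_+$.*

Our subject is the *critical case*, and we assume from now on that $A_+$ has an eigenvalue on the imaginary axis. We call the equation *semisimple* if all such eigenvalues are semisimple. Put $\mathcal N=\operatorname{Ker}\mathcal R'_{X_+}$ and $\mathcal M=\operatorname{Im}\mathcal R'_{X_+}$. The *double step* from $X_k$ is

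$$Y_{k+1}=X_k-2(\mathcal R'_{X_k})^{-1}\mathcal R(X_k)=2X_{k+1}-X_k.$$

**Theorem 1.2** ([7, Theorems 2.1 and 3.1]). *The equation is semisimple if and only if $\mathcal S=\mathcal N\oplus\mathcal M$. If $X_k-X_+\in\mathcal N$, then $Y_{k+1}=X_+$.*

This observation led Guo and Lancaster to the following method.

**Algorithm 1.3** ([7, Algorithm 3.3]). Given $X_0\in\Omega$ and $\epsilon>0$, compute $X_k$ and $Y_k$ for $k=1,2,\dots$. Return $Y_k$ if $\|\mathcal R(Y_k)\|<\epsilon$. Failing that, return $X_k$ if $\|\mathcal R(X_k)\|<\epsilon$.

The double step is treated in [7] as a way of leaving a linearly convergent iteration early. For semisimple equations, Theorems 2.4 and 3.2 there give $\|Y_{k+1}-X_+\|=o(\|X_k-X_+\|)$, provided that Newton's method does not converge quadratically. The experiments show much more. In each of the three tables of [7], one double step reduces the error by a factor exceeding $10^7$. Twice the final error is close to the rounding level, far below its square root. We therefore regard $\{Y_k\}$ as an iteration in its own right and ask: *what is its rate of convergence, and how accurate can it become?*

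For semisimple equations the answers are as follows.

1. From every $X_0\in\Omega$ the convergence is superlinear, and the residual of $Y_k$ is eventually comparable to its error (Theorem 2.6).
2. Either $\|Y_k-X_+\|=2^{-k(k-1)/2}(\rho+o(1))^k$ with $\rho>0$, or the convergence is R-quadratic. No intermediate rate occurs (Theorem 3.2).
3. The second alternative holds for every $X_0\in\Omega$ exactly when $A_+$ has only imaginary eigenvalues and either $\operatorname{rank}D=1$ or $A_+=0$. Otherwise the first holds for almost every $X_0\in\Omega$, and $\rho$ is the spectral radius of an explicit operator (Theorem 3.4).
4. Algorithm 1.3 stops within $\sqrt{2\log_2(1/\epsilon)}+O(1)$ steps. This remains true with errors of size $\delta$ in each step, if $\epsilon$ is at least a certain multiple of $\delta$. Taking $\epsilon$ proportional to $\delta$ gives accuracy $\delta^{1-o(1)}$ (Theorem 4.1).

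If the equation is not semisimple, the convergence is never superlinear (Theorem 2.2). We do not determine the rate in that case.

Estimates like those of [7] were later obtained for other Riccati equations [6], [8]. For general smooth maps near a singular root, step doubling and higher extrapolation were analysed by Griewank [4], [5]. There doubling typically improves the linear ratio from $1/2$ to $1/4$. The superlinear methods of [10], [11] alter the iterates and need a start in a special region.

The closest work is that of Izmailov and Uskov [9], who estimate the effect of step doubling for linear-quadratic equations near a 2-regular singular solution. I have seen only its abstract, and I claim no priority for the local mechanism behind the upper bound (2.9). The contributions claimed here are its validity from every stabilizing start, the exact rate and the dichotomy, the classification, and the accuracy under perturbations. The rescaling in Lemma 2.5 is a standard device at singular roots [3], [4]. The summation in Theorem 3.2 is the usual one for perturbed difference equations [2].

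We use the spectral norm, and extend linear maps on $\mathcal S$ to the space $\mathcal S_{\mathbb C}$ of complex symmetric matrices. The letter $c$ denotes positive constants that may change from line to line. They may depend on the equation and on $X_0$, but not on $k$, $\delta$ or $\epsilon$.

## 2. Superlinear convergence of the double step

Put $LS=SA_++A_+^TS$ and $\Delta_ES=EDS+SDE$. Then $\mathcal N=\operatorname{Ker}L$, $\mathcal M=\operatorname{Im}L$, and

$$\mathcal R(X_++E)=EDE-LE,\qquad \mathcal R'_{X_++E}=\Delta_E-L. \tag{2.1}$$

For later use we allow an error $\Xi_k\in\mathcal S$ in each step:

$$\mathcal R'_{X_k}(H_k)=\mathcal R(X_k)+\Xi_k,\qquad X_{k+1}=X_k-H_k,\qquad Y_{k+1}=X_k-2H_k. \tag{2.2}$$

Except in Lemma 2.7 and Section 4, $\Xi_k=0$. Write

$$E_k=X_k-X_+,\qquad Z_k=Y_k-X_+,\qquad t_k=2^{-k},\qquad F_k=2^kE_k.$$

Substituting (2.1) in (2.2), and using $2E_{k+1}=E_k+Z_{k+1}$, gives

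$$(\Delta_{E_k}-L)Z_{k+1}=LE_k-2\Xi_k, \tag{2.3}$$

$$2LE_{k+1}=\Delta_{E_k}Z_{k+1}+2\Xi_k, \tag{2.4}$$

$$F_{k+1}=F_k+2^kZ_{k+1}. \tag{2.5}$$

A *critical vector* is a unit vector $x\in\mathbb C^n$ with $A_+x=i\omega x$ for some real $\omega$. It satisfies $x^*(LS)x=0$ for all $S$.

**Lemma 2.1.** *Let $X_0\in\Omega$. For each critical vector $x$, the sequence $\|D^{1/2}F_kx\|$ is positive and nondecreasing. If $\sum2^k\|Z_k\|<\infty$, then $F_k$ converges to some $N\in\mathcal N$ with $N\ge0$, and $DNx\ne0$ for every critical vector $x$.*

*Proof.* By (2.4), $\operatorname{Re}(x^*E_kDZ_{k+1}x)=0$. Hence (2.5) gives

$$\|D^{1/2}F_{k+1}x\|^2=\|D^{1/2}F_kx\|^2+4^k\|D^{1/2}Z_{k+1}x\|^2.$$

Also $DE_0x\ne0$, since otherwise $i\omega$ would be an eigenvalue of $A-DX_0$. If the series converges, then $F_k$ has a limit $N$ by (2.5), and $N\ge0$ by Theorem 1.1. Finally, $LF_{k+1}=\Delta_{F_k}Z_{k+1}\to0$. □

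**Theorem 2.2.** *If the equation is not semisimple, then $\sum2^k\|Y_k-X_+\|=\infty$ for every $X_0\in\Omega$. In particular, $\limsup\|Y_k-X_+\|^{1/k}\ge\frac12$.*

*Proof.* There is a critical vector of the form $x=(A_+-i\omega I)y$, with eigenvalue $i\omega$. Suppose that the series converges, and take $N$ from Lemma 2.1. Since $LN=0$,

$$x^*Nx=x^*N(A_+-i\omega I)y=-\big((A_+-i\omega I)x\big)^*Ny=0.$$

As $N\ge0$, this gives $Nx=0$, a contradiction. □

**For the rest of the paper the equation is semisimple.** The substitution

$$A\to U^{-1}AU,\qquad D\to U^{-1}DU^{-T},\qquad C\to U^TCU,\qquad X\to U^TXU$$

commutes with the iteration and changes only constants in our estimates. We may thus assume that

$$A_+=\operatorname{diag}(J,G),\qquad J^T=-J,\qquad G\text{ stable},$$

where $G$ may be absent. Other matrices are partitioned in the same way.

Let $i\omega_j$ be the distinct eigenvalues of $J$, and let $P_j$ be the orthogonal projection onto $\operatorname{Ker}(A_+-i\omega_jI)$. The map $L$ multiplies $P_aSP_b$ by $i(\omega_b-\omega_a)$, and it is invertible on the blocks that involve $G$. Hence the projection onto $\mathcal N$ along $\mathcal M$ is

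$$P_{\mathcal N}S=\sum_jP_jSP_j.$$

Put $P_{\mathcal M}=I-P_{\mathcal N}$. In these coordinates critical vectors are also left eigenvectors of $A_+$. Stabilizability therefore shows that $D_j=P_jDP_j$ is positive definite on $\operatorname{Im}P_j$. Define the open convex cone

$$\mathcal N_+=\{\operatorname{diag}(N_{11},0):N_{11}>0,\ N_{11}J=JN_{11}\}\subset\mathcal N.$$

**Lemma 2.3.** *If $N\in\mathcal N_+$, then $\mathcal B_N=P_{\mathcal N}\Delta_N|_{\mathcal N}$ is invertible and $X_++N\in\Omega$.*

*Proof.* On the $j$th block, $\mathcal B_N$ acts by $S_j\mapsto N_jD_jS_j+S_jD_jN_j$, where $N_j=P_jNP_j$. This map is injective because $N_jD_j$ has positive eigenvalues on $\operatorname{Im}P_j$.

The matrix $A_+-DN$ is block triangular, with diagonal blocks $J-D_{11}N_{11}$ and $G$. If $(J-D_{11}N_{11})x=\lambda x$ with $x\ne0$, then

$$(\operatorname{Re}\lambda)\,x^*N_{11}x=-x^*N_{11}D_{11}N_{11}x.$$

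If $\operatorname{Re}\lambda\ge0$, it follows that $N_{11}x$ is an eigenvector of $J$ annihilated by $D_{11}$. This contradicts the positivity of the $D_j$. □

The next theorem strengthens the ratio $\frac12$ of [7, Theorem 2.4] and needs no proviso about quadratic convergence.

**Theorem 2.4.** *For every $X_0\in\Omega$, the limit $N=N(X_0)=\lim2^k(X_k-X_+)$ exists and belongs to $\mathcal N_+$.*

*Proof.* Put $e_k=\|E_k\|$ and let $k\ge2$. From $0\le E_{k+1}\le E_k$ we have $-E_k\le Z_{k+1}\le E_k$. Since $L$ is invertible on $\mathcal M$, (2.4) at the indices $k-1$ and $k$ gives

$$\|P_{\mathcal M}E_k\|+\|P_{\mathcal M}Z_{k+1}\|\le ce_{k-1}^2.$$

Also $P_{\mathcal N}\Delta_{E_k}Z_{k+1}=0$ by (2.4). Fix $j$, and consider the Hermitian operators

$$\hat E=D_j^{1/2}E_kD_j^{1/2},\qquad \hat Z=D_j^{1/2}Z_{k+1}D_j^{1/2}$$

on $\operatorname{Im}P_j$. The preceding relations imply

$$\|\hat E\hat Z+\hat Z\hat E\|\le ce_ke_{k-1}^2,\qquad -\hat E\le\hat Z\le\hat E.$$

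Choose an orthonormal basis in which $\hat E=\operatorname{diag}(\nu_a)$, and write $\hat Z=(z_{ab})$. The first relation gives $(\nu_a+\nu_b)|z_{ab}|\le ce_ke_{k-1}^2$. The second gives $|z_{ab}|\le\nu_a+\nu_b$. Thus $|z_{ab}|^2\le ce_{k-1}^3$, and so

$$\|Z_{k+1}\|\le ce_{k-1}^{3/2}.$$

Since $e_k\to0$, we have $e_{k+1}\le0.5e_k+0.06e_{k-1}$ for large $k$. Hence $e_k=O(0.6^k)$. As $0.6^{3/2}<\frac12$, the series $\sum2^k\|Z_k\|$ converges. Lemma 2.1 now gives a limit $N\ge0$ in $\mathcal N$ that is injective on every $\operatorname{Im}P_j$. □

For $F\in\mathcal S_{\mathbb C}$ and $t\ge0$, define

$$\mathcal K(F,t)=L-tP_{\mathcal M}\Delta_F+P_{\mathcal N}\Delta_F.$$

**Lemma 2.5.** *Let $N\in\mathcal N_+$. There is $\eta>0$ such that $\mathcal K(F,t)$ has a uniformly bounded inverse for $\|F-N\|\le\eta$ and $0\le t\le\eta$. For such $F$ and $0<t\le\eta$,*

$$(t\Delta_F-L)^{-1}=\mathcal K(F,t)^{-1}(t^{-1}P_{\mathcal N}-P_{\mathcal M}). \tag{2.6}$$

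*For such $F$ and all $S$,*

$$\|S\|\le c\big(\|LS\|+\|P_{\mathcal N}\Delta_FS\|\big). \tag{2.7}$$

*Proof.* If $\mathcal K(N,0)S=0$, then $LS=0$ and $\mathcal B_NS=0$, so $S=0$. Continuity gives the first assertion, and the case $t=0$ gives (2.7). Formula (2.6) follows from $t\Delta_F-L=(tP_{\mathcal N}-P_{\mathcal M})\mathcal K(F,t)$. □

By (2.3) and (2.4), exact steps satisfy

$$(t_k\Delta_{F_k}-L)Z_{k+1}=LE_k=t_k\Delta_{F_{k-1}}Z_k,\qquad k\ge1. \tag{2.8}$$

The right-hand side lies in $\mathcal M$, so the large factor $t^{-1}$ in (2.6) never acts on it.

**Theorem 2.6.** *For every $X_0\in\Omega$ and all large $k$,*

$$\|Y_{k+1}-X_+\|\le c\,2^{-k}\|D(Y_k-X_+)\| \tag{2.9}$$

*and*

$$c^{-1}\|Y_k-X_+\|\le\|\mathcal R(Y_k)\|\le c\|Y_k-X_+\|. \tag{2.10}$$

*In particular, $\|Y_k-X_+\|\le c^k2^{-k^2/2}$.*

*Proof.* By Theorem 2.4, Lemma 2.5 applies to $F_k$ for large $k$. Thus (2.8) gives

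$$\mathcal K(F_k,t_k)Z_{k+1}=-t_k\Delta_{F_{k-1}}Z_k. \tag{2.11}$$

Since $\|\Delta_FZ\|\le2\|F\|\|DZ\|$, this proves (2.9). Next, $P_{\mathcal N}\Delta_{F_{k-1}}Z_k=0$, so $\|Z_k\|\le c\|LZ_k\|$ by (2.7). Now (2.10) follows from (2.1), because $Z_k\to0$. □

We shall also need these estimates for complex starting matrices and for inexact steps.

**Lemma 2.7.** *Let $N$ and $\eta$ be as in Lemma 2.5. There are $\eta'>0$ and $l_0$ with the following property. Suppose that $l\ge l_0$, $X_l\in\mathcal S_{\mathbb C}$, $\|F_l-N\|\le\eta'$, and $\|\Xi_k\|\le\delta$ for $k\ge l$. Then, for all $k\ge l$ with $4^k\delta\le\eta'$, the step (2.2) is defined, $\|F_{k+1}-N\|\le\eta$, and*

$$\|LE_k\|+\|LE_{k+1}\|\le c^k2^{-k^2/2}+c\delta,\qquad \|Z_{k+1}\|\le c^k2^{-k^2/2}+c2^k\delta.$$

*Here $c$ depends only on the equation, $N$ and $l$.*

*Proof.* Put $w_k=\|LE_k\|$. As long as $\|F_k-N\|\le\eta$ and $t_k\le\eta$, equations (2.3), (2.6) and (2.4) give

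$$\|Z_{k+1}\|\le c_1(w_k+2^k\delta),\qquad w_{k+1}\le c_2(2^{-k}w_k+\delta),$$

with $c_1,c_2$ independent of $l$. Choose $l_0$ so that $2^{-l_0}\le\eta$ and $c_22^{-l_0}\le\frac14$. Induction gives

$$w_k\le w_l\prod_{j=l}^{k-1}(c_22^{-j})+2c_2\delta\le4^{l-k}w_l+2c_2\delta.$$

Summing (2.5), we obtain $\|F_{k+1}-F_l\|\le c_3(2^lw_l+4^k\delta)$, with $c_3$ independent of $l$. Moreover $2^lw_l=\|L(F_l-N)\|\le\|L\|\eta'$. For small $\eta'$ we therefore have $\|F_{k+1}-N\|\le\eta$, and the induction continues. The stated bounds follow from the product estimate. □

## 3. The exact rate of convergence

Let $N$ be a real or complex element of $\operatorname{Ker}L$ with $\mathcal B_N$ invertible. The space

$$\mathcal V=\{S:P_{\mathcal N}\Delta_NS=0\}$$

is a complement of $\mathcal N$, and $L$ maps it bijectively onto $\mathcal M$. Define the linear operator $T=T_N$ by

$$T|_{\mathcal N}=0,\qquad TS\in\mathcal V\ \text{ and }\ LTS=\Delta_NS\quad(S\in\mathcal V).$$

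It depends rationally on $N$, and

$$\mathcal K(N,t)=L-t\Delta_N=L(I-tT)\quad\text{on }\mathcal V. \tag{3.1}$$

For $\mu\ne0$, the kernel of $L-\mu\Delta_N$ lies in $\mathcal V$. Hence $1/\mu$ is an eigenvalue of $T$ if and only if $L-\mu\Delta_N$ is singular. By the spectral criterion for Lyapunov operators, this happens exactly when

$$A_+-\mu DN\ \text{ has two eigenvalues, possibly the same one, with sum zero.} \tag{3.2}$$

Let $\Pi$ be the spectral projection of $T$ belonging to its nonzero eigenvalues. The following lemma is proved in the appendix.

**Lemma 3.1.** *Let $N\in\mathcal N_+$. If $\Pi S=0$, then $D\,(TS)=0$ and $T^2S=0$.*

**Theorem 3.2.** *Let $X_0\in\Omega$ and $T=T_{N(X_0)}$. There is $V\in\operatorname{Im}\Pi$ such that*

$$Y_k-X_+=2^{-k(k-1)/2}(-T)^k\prod_{j=k}^\infty(I-2^{-j}T)\,V+O(c^k2^{-k^2}). \tag{3.3}$$

*Moreover:*

1. *If $V\ne0$, then $\big(2^{k(k-1)/2}\|Y_k-X_+\|\big)^{1/k}\to\rho>0$, where $\rho$ is the largest modulus of a root of the minimal polynomial of $V$ with respect to $T$.*
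2. *If $V=0$, then $\|D(Y_{k+1}-X_+)\|\le c\|D(Y_k-X_+)\|^2$ for large $k$, and $\|Y_k-X_+\|\le c\gamma^{2^k}$ for some $\gamma\in(0,1)$.*

*Proof.* Throughout, $k$ is large. We first show that

$$Z_{k+1}=\Gamma_kZ_k+\Theta_k,\qquad \Gamma_k=-t_kT(I-t_kT)^{-1},\qquad\|\Theta_k\|\le c\|DZ_k\|^2. \tag{3.4}$$

By (2.5) and (2.9),

$$\|D(F_{k-1}-N)\|+\|D(F_k-N)\|\le c2^k\|DZ_k\|.$$

Writing $D=DD^\dagger D$, with $D^\dagger$ the pseudoinverse, shows that $\|\Delta_FZ\|\le c\|DF\|\|DZ\|$. Hence

$$\Delta_{F_{k-1}}Z_k=\Delta_NZ_k+O(2^k\|DZ_k\|^2).$$

The left-hand side lies in $\mathcal M$. Write $Z_k=S+S'$ with $S\in\mathcal V$ and $S'\in\mathcal N$. Applying $P_{\mathcal N}$ shows that $\mathcal B_NS'$, and therefore $S'$, is $O(2^k\|DZ_k\|^2)$. By (2.9) again,

$$\big(\mathcal K(F_k,t_k)-\mathcal K(N,t_k)\big)Z_{k+1}=O(\|DZ_k\|^2).$$

Thus (2.11) becomes

$$\mathcal K(N,t_k)Z_{k+1}=-t_kLTS+O(\|DZ_k\|^2).$$

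Since $TS=TZ_k$, (3.1) yields (3.4).

Let $\Phi_k$ be the operator applied to $V$ in (3.3). Then $\Phi_{k+1}=\Gamma_k\Phi_k$. On $\operatorname{Im}\Pi$ we have $\|\Gamma_k^{-1}\|\le c2^k$ and $\|\Phi_k^{-1}\|\le c^k2^{k^2/2}$. The successive differences of $\Phi_k^{-1}\Pi Z_k$ are $\Phi_{k+1}^{-1}\Pi\Theta_k$, which is $O(c^k2^{-k^2/2})$ by Theorem 2.6. Hence

$$V=\lim_{k\to\infty}\Phi_k^{-1}\Pi Z_k \tag{3.5}$$

exists, and

$$\Pi Z_k-\Phi_kV=-\sum_{j\ge k}\Gamma_k^{-1}\cdots\Gamma_j^{-1}\Pi\Theta_j.$$

By (2.9), the resulting bounds for successive terms of this series have ratio at most $c2^{j+1}4^{-j}\le\frac12$. Therefore

$$\|\Pi Z_k-\Phi_kV\|\le c2^k\|DZ_k\|^2. \tag{3.6}$$

Lemma 3.1 gives $\Gamma_k\Gamma_{k-1}(I-\Pi)=0$, and so

$$(I-\Pi)Z_{k+1}=(I-\Pi)(\Gamma_k\Theta_{k-1}+\Theta_k)=O(c^k2^{-k^2}).$$

Together with (3.6), this proves (3.3).

The infinite product commutes with $T$ and tends to $I$. Statement 1 follows by applying the spectral radius formula on the cyclic subspace generated by $V$.

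Now let $V=0$. By (3.6), $\Gamma_k\Pi Z_k=O(\|DZ_k\|^2)$. By Lemma 3.1, $D$ annihilates $\Gamma_k(I-\Pi)Z_k$. Thus (3.4) gives $\|DZ_{k+1}\|\le c\|DZ_k\|^2$. Since $Z_k\to0$, this and (2.9) prove statement 2. □

To decide which alternative occurs we need one more algebraic fact, also proved in the appendix.

**Lemma 3.3.** *The operator $T_N$ is nilpotent for every $N\in\mathcal N_+$ if and only if*

$$\sigma(A_+)\subset i\mathbb R,\quad\text{and either }\operatorname{rank}D=1\text{ or }A_+=0. \tag{3.7}$$

**Theorem 3.4.** *If (3.7) holds, then alternative 2 of Theorem 3.2 holds for every $X_0\in\Omega$. If (3.7) fails, then alternative 1 holds for Lebesgue almost every $X_0\in\Omega$, with $\rho$ equal to the spectral radius of $T_{N(X_0)}$.*

*Proof.* Under (3.7) we have $\Pi=0$, and hence $V=0$. Suppose that (3.7) fails. We show that $V$ is a holomorphic function of $X_0$ and then compute its derivative at one point.

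By Theorem 2.4 and Lemma 2.7 with $\delta=0$, each point of $\Omega$ is the centre of a ball in $\mathcal S_{\mathbb C}$ on which all iterates are holomorphic and the estimates of Lemma 2.7 hold uniformly. Let $\mathcal O$ be the union of these balls. It is connected, because $\Omega$ is connected (Lemma A.1). On $\mathcal O$ the limit $N(X_0)$ is holomorphic and lies in $\operatorname{Ker}L$, and $\mathcal B_{N(X_0)}$ is invertible by Lemma 2.5. The proofs of (2.9) and (3.4) apply on $\mathcal O$, with locally uniform constants.

Write

$$\det(I-\mu T_N)=1+a_1(N)\mu+\dots+a_d(N)\mu^d,$$

where the rational function $a_d$ is not identically zero. Lemma 3.3 gives $d\ge1$. Put $s=\dim\mathcal S$, and let

$$h(N)=\dim\operatorname{span}\{T_N^s,\dots,T_N^{2s}\}.$$

This is the degree of the minimal polynomial of $T_N$ on $\operatorname{Im}\Pi$. Let $h^*\ge1$ be its maximum over complex $N$. A nonzero rational function cannot vanish throughout $\mathcal N_+$, so we can choose $N^*\in\mathcal N_+$ with $a_d(N^*)\ne0$ and $h(N^*)=h^*$.

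Put $X^*=X_++N^*$, which lies in $\Omega$ by Lemma 2.3. Starting from $X^*$, (2.3) gives $Z_k=0$ and $E_k=t_kN^*$. Hence $N(X^*)=N^*$, and the set

$$\mathcal O'=\{X_0\in\mathcal O:a_d(N(X_0))\ne0\}$$

is the complement of a proper analytic subset of $\mathcal O$. It is therefore connected. On $\mathcal O'$ the projection $\Pi$ is holomorphic and the limit (3.5) is locally uniform. Thus $V$ is holomorphic on $\mathcal O'$, and $V(X^*)=0$.

Take $X_0=X^*+\zeta S$ with $S\in\operatorname{Im}\Pi$, and let a dot denote $d/d\zeta$ at $\zeta=0$. All operators in this paragraph are evaluated at $N^*$. Lemma 2.3 and (3.1) show that $I-tT$ is invertible for every $t>0$, so every $\Phi_k$ is invertible on $\operatorname{Im}\Pi$. Differentiating (2.3) and (2.8) gives

$$\dot Z_1=-(I-T)^{-1}S,\qquad\dot Z_{k+1}=\Gamma_k\dot Z_k\quad(k\ge1).$$

Consequently $\dot V=-\Phi_1^{-1}(I-T)^{-1}S$ can be any element of $\operatorname{Im}\Pi$. Choose it to have a minimal polynomial of degree $h^*$. Since $V/\zeta\to\dot V$, the vectors $V,TV,\dots,T^{h^*-1}V$, formed at $X^*+\zeta S$, are independent for small $\zeta\ne0$.

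Some minor of order $h^*$ of these vectors is therefore a nonzero holomorphic function on $\mathcal O'$. Its real zeros form a null set, as do those of $a_d(N(X_0))$. At every other point of $\Omega$, the minimal polynomial of $V$ has degree at least $h^*$. It divides the minimal polynomial of $T$ on $\operatorname{Im}\Pi$, whose degree is at most $h^*$. The two polynomials are thus equal, and the theorem follows. □

## 4. The modified Newton method with inexact steps

For a critical vector $x$, (2.1) gives

$$x^*\mathcal R(X)x=\|D^{1/2}(X-X_+)x\|^2. \tag{4.1}$$

Hence, if $C$ is replaced by $C+\delta I$ with $\delta>0$, every symmetric solution lies at distance at least $(\delta/\|D\|)^{1/2}$ from $X_+$. If $C$ is replaced by $C-\delta I$, there is no symmetric solution at all. The double step is almost unaffected by this sensitivity.

**Theorem 4.1.** *Let the equation be semisimple and let $X_0\in\Omega$. There are $c_0,\epsilon_0>0$ with the following property. Let $\delta\ge0$, $0<\epsilon\le\epsilon_0$ and $c_0\delta\le\epsilon$. Run Algorithm 1.3 with the steps (2.2), where $\|\Xi_k\|\le\delta$, and allow an error of at most $\delta$ in each tested residual norm. Then the algorithm does not break down, and it returns a double step $Y_k$ with*

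$$k\le\sqrt{2\log_2(1/\epsilon)}+c,\qquad\|Y_k-X_+\|\le c(\epsilon+2^k\delta).$$

*In particular, the choice $\epsilon=c_0\delta>0$ gives*

$$\|Y_k-X_+\|\le c\,\delta\,2^{\sqrt{2\log_2(1/\delta)}}.$$

*If $\delta=0$ and alternative 1 of Theorem 3.2 holds, then $k=\sqrt{2\log_2(1/\epsilon)}+O(1)$.*

*Proof.* Let $N$ be the limit from Theorem 2.4 for the exact iteration. Fix a critical vector $x$, and decrease $\eta$ so that $\|D^{1/2}Fx\|$ is bounded below for $\|F-N\|\le\eta$. Choose a large $l\ge l_0$ for which the exact $F_l$ is within $\eta'/2$ of $N$. For small $\delta$, the first $l$ inexact steps exist and differ from the exact ones by $O(\delta)$. Thus Lemma 2.7 applies.

We have $LZ_{k+1}=2LE_{k+1}-LE_k$. Hence, for $k\ge l$ and $4^k\delta\le\eta'$, that lemma and (2.1) give

$$\|\mathcal R(Y_{k+1})\|\le c^k2^{-k^2/2}+c\delta.$$

The first term is less than $\epsilon/2$ at an index $K=\sqrt{2\log_2(1/\epsilon)}+O(1)$. Since $4^K\epsilon\to0$ as $\epsilon\to0$, the condition $4^K\delta\le\eta'$ holds if $\epsilon_0$ is small. If $c_0$ is large, the algorithm therefore stops no later than at $Y_{K+1}$.

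By (4.1), $\|\mathcal R(X_k)\|\ge c^{-1}4^{-k}$ for $k\le K+1$. For $k<l$ this uses Lemma 2.1 and continuity. The bound exceeds $2\epsilon$ when $\epsilon_0$ is small, so the output is a double step $Y_k$.

Suppose that $k>l$. By (2.4), $\|P_{\mathcal N}\Delta_{F_{k-1}}Z_k\|\le c2^k\delta$. Thus (2.7) and (2.1) give

$$\|Z_k\|\le c\big(\epsilon+\|Z_k\|^2+2^k\delta\big),$$

with $c$ independent of $l$. By (2.5), $\|Z_k\|\le2^{2-k}\eta$. The quadratic term can therefore be absorbed if $l$ was chosen large enough.

Suppose that $k\le l$. For small $\epsilon_0$, this is possible only if the exact double step $Y$ of index $k$ solves (1.1). Identity (2.3) holds with any solution in place of $X_+$. Applied to $Y$, it shows that the exact $X_{k-1}-Y$ lies in $\operatorname{Ker}\mathcal R'_Y$, and that each later exact step halves this difference. Theorem 1.1 then forces $Y=X_+$. The output is thus within $O(\delta)$ of $X_+$.

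Finally, let $\delta=0$ and $V\ne0$. The last argument shows that no $Y_k$ solves (1.1), since all later $Z_j$ would then vanish. By (2.10) and Theorem 3.2, $\|\mathcal R(Y_k)\|\ge c^{-k}2^{-k^2/2}$ for all $k\ge1$. This gives the lower bound for the stopping index. □

The term $2^k\delta$ cannot be improved. If $\Xi_k=\delta I$, then (2.4), evaluated on a critical vector, gives

$$\|Z_{k+1}\|\ge\delta/\|DE_k\|\ge c^{-1}2^k\delta$$

in the range covered by the proof.

**Corollary 4.2.** *The upper bounds of Theorem 4.1 also hold, with other constants, if Algorithm 1.3 is applied exactly, from $X_0$, to coefficients within $\delta$ of $A,D,C$, the last two remaining symmetric. The perturbed equation need not have a symmetric solution.*

*Proof.* Let $\hat{\mathcal R}$ be the perturbed map. A step for $\hat{\mathcal R}$ has the form (2.2) with

$$\Xi_k=(\hat{\mathcal R}-\mathcal R)(X_k)-(\hat{\mathcal R}'_{X_k}-\mathcal R'_{X_k})H_k.$$

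Suppose that all earlier errors are at most $\kappa\delta$, and that $\kappa\delta$ satisfies the hypotheses of Theorem 4.1. By the preceding proof and (2.6), $X_k$ and its exact Newton correction are bounded, and $\|(\mathcal R'_{X_k})^{-1}\|\le c2^k$. These bounds do not depend on $\kappa$. Since $2^k\delta$ is small for $k\le K$, the map $\hat{\mathcal R}'_{X_k}$ is invertible and $H_k$ is bounded. Hence $\Xi_k$ and the errors in the tested residuals are at most $c\delta$, with $c$ independent of $\kappa$. Taking $\kappa=c$ completes the induction. □

The output approximates the solution of the nearby critical equation, rather than a solution of the perturbed one. There is thus no conflict with (4.1).

## 5. Examples

**Example 5.1.** In Example 3.1 of [7],

$$D=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad C=\begin{pmatrix}0&1\\1&2\end{pmatrix}.$$

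The change of coordinates $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ gives $A_+=\operatorname{diag}(0,-1)$ and leaves $D$ unchanged. In the new coordinates write $E_k=\left(\begin{smallmatrix}a_k&b_k\\b_k&g_k\end{smallmatrix}\right)$. Then $X_0\in\Omega$ means $a_0>0$, and Newton's method reads

$$a_{k+1}=\frac{a_k}2,\qquad b_{k+1}=\frac{a_kb_k}{2(1+a_k)},\qquad g_{k+1}=\frac{b_k^2}{2(1+a_k)}.$$

The $(1,1)$ entry of $Z_k$ is zero, and its $(2,2)$ entry is $O(b_{k-2}^2)$. Its off-diagonal entry is

$$z_k=-\frac{b_0}{a_0}\prod_{j=0}^{k-1}\frac{a_0}{2^j+a_0}.$$

The only nonzero eigenvalue of $T$ is $-a_0$, and alternative 1 holds with $\rho=a_0$ whenever $b_0\ne0$. The initial matrix used in [7] lies on the exceptional plane $b_0=0$. Table 1 evaluates the formulas for $a_0=b_0=1$.

TABLE 1. Leading errors of $X_k$ and $Y_k$ in Example 5.1

| $k$ | $a_k$ | $-z_k$ |
|---|---|---|
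| 2 | $2.5\times10^{-1}$ | $1.7\times10^{-1}$ |
| 4 | $6.3\times10^{-2}$ | $3.7\times10^{-3}$ |
| 6 | $1.6\times10^{-2}$ | $6.6\times10^{-6}$ |
| 8 | $3.9\times10^{-3}$ | $7.9\times10^{-10}$ |
| 10 | $9.8\times10^{-4}$ | $6.0\times10^{-15}$ |

**Example 5.2.** The three critical test problems of [7] illustrate different parts of the theory.

In Example 4.1 there, $\sigma(A_+)=\{0,-2\}$, so almost every stabilizing start gives the rate $2^{-k^2/2+O(k)}$. The start actually used commutes with $A_+$, and $D=I$. The errors therefore split into the scalar recursions $a_{k+1}=a_k/2$ and $g_{k+1}=g_k^2/(2g_k+4)$, and the double steps converge quadratically. This start is exceptional.

In Example 4.2 there, $\sigma(A_+)=\{i,-i\}$ and $\operatorname{rank}D=1$. By Theorem 3.4, the double steps converge R-quadratically from every stabilizing start.

In Example 4.3 there, the final double step has error $0.5215\times10^{-10}$ and residual $0.5207\times10^{-10}$, in agreement with (2.10). For the preceding Newton iterate the two quantities differ by a factor of more than $100$.

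## Appendix

We prove the three deferred statements. In the proof of Lemma 3.1, and in the first two cases of Lemma 3.3, we normalize $N=\operatorname{diag}(I,0)$. This is achieved by the change of coordinates $U=\operatorname{diag}(N_{11}^{-1/2},I)$, which commutes with $A_+$.

*Proof of Lemma 3.1.* We may take $S$ real and, since $T\mathcal N=0$, in $\mathcal V$. Put $S_i=T^iS$. Then $S_i=0$ for large $i$, and

$$LS_{i+1}=\Delta_NS_i,\qquad i\ge0. \tag{A.1}$$

Denoting blocks by superscripts, these equations read

$$\begin{aligned}
S_{i+1}^{11}J-JS_{i+1}^{11}&=(DS_i)^{11}+\big((DS_i)^{11}\big)^T,\\
S_{i+1}^{12}G-JS_{i+1}^{12}&=D_{11}S_i^{12}+D_{12}S_i^{22},\\
S_{i+1}^{22}G+G^TS_{i+1}^{22}&=0.
\end{aligned}$$

The last equation gives $S_i^{22}=0$ for $i\ge1$. Let $Q$ be the orthogonal projection onto $\operatorname{Ker}D_{11}$. Since $D\ge0$, we have $QD_{12}=0$.

We show by downward induction that

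$$S_i^{12}=0,\qquad D_{11}S_i^{11}=0\qquad(i\ge1).$$

Suppose this holds for $i+1$. The second block equation gives $D_{11}S_i^{12}=0$, so $S_i^{12}=QS_i^{12}$. Multiplying the same equation at index $i-1$ by $Q$ gives

$$S_i^{12}G-(QJQ)S_i^{12}=0.$$

The matrix $QJQ$ is skew-symmetric and $G$ is stable. They have no common eigenvalue, and so $S_i^{12}=0$.

The first block equation, at the indices $i$ and $i-1$, now gives

$$\begin{aligned}
2\operatorname{tr}(S_i^{11}D_{11}S_i^{11})&=\operatorname{tr}\big(S_i^{11}(S_{i+1}^{11}J-JS_{i+1}^{11})\big)\\
&=-\operatorname{tr}\big(S_{i+1}^{11}(S_i^{11}J-JS_i^{11})\big)\\
&=-2\operatorname{tr}\big(S_{i+1}^{11}(DS_{i-1})^{11}\big).
\end{aligned}$$

The last trace vanishes because $S_{i+1}^{11}D_{11}=0$ and $S_{i+1}^{11}D_{12}=0$. This completes the induction.

It follows that $DS_1=0$. Then (A.1) gives $LS_2=0$, and $S_2=0$ because $S_2\in\mathcal V$. □

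*Proof of Lemma 3.3.* We use criterion (3.2).

*Case 1: $G$ is present.* Let $\lambda$ be an eigenvalue of $G$. The Hermitian part of $(J+\lambda I)^{-1}$ is negative definite, and $D_{11}\ne0$. Thus $(J+\lambda I)^{-1}D_{11}$ has nonzero trace, and hence a nonzero eigenvalue $1/\mu$. Both $\lambda$ and $-\lambda$ are then eigenvalues of $A_+-\mu DN$. So $T_N$ is not nilpotent.

*Case 2: (3.7) holds.* If $A_+=0$, then $\mathcal N=\mathcal S$ and $T=0$. Otherwise $A_+=J$ and $D=bb^T$. Write

$$\det(zI-J+\mu bb^T)=a(z)+\mu q(z).$$

The polynomial $a$ is even or odd. Since $q(z)/a(z)=b^T(zI-J)^{-1}b$ is odd, $q$ has the opposite parity. If $z$ and $-z$ are both roots for some $\mu\ne0$, then $a(z)=q(z)=0$. This makes $z$ an imaginary eigenvalue of $J-D$, contrary to Lemma 2.3. Hence $T_N$ is nilpotent.

*Case 3: $A_+=J\ne0$ and $m=\operatorname{rank}D\ge2$.* Write $D=BB^T$ with $B\in\mathbb R^{n\times m}$. For $N\in\mathcal N_+$ and real $\xi\notin\{\omega_j\}$, put

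$$R_j=B^TP_jNP_jB,\qquad\Psi(\xi)=\sum_j\frac{R_j}{\xi-\omega_j}.$$

The $R_j$ are nonzero and positive semidefinite, and their sum is positive definite. Also $\Psi(-\xi)=-\overline{\Psi(\xi)}$. The number $i\xi$ is an eigenvalue of $J-\mu DN$ if and only if $\det(I-i\mu\Psi(\xi))=0$.

Let $\omega'<\omega$ be the two largest of the $\omega_j$; then $\omega>0$. The sum of the smallest and largest eigenvalues of $\Psi(\xi)$ tends to $+\infty$ as $\xi\downarrow\omega'$, and to $-\infty$ as $\xi\uparrow\omega$. It therefore vanishes at some $\xi\in(\omega',\omega)$. If $\Psi(\xi)\ne0$ there, then $\Psi(\xi)$ has eigenvalues $\pm\beta\ne0$. In that case (3.2) holds with $\mu=1/(i\beta)$ and the eigenvalues $\pm i\xi$.

It thus suffices to choose $N$ so that $\Psi$ has no zero in $(\omega',\omega)$. Let $R$ be the residue at $\omega$. An equation $\Psi(\xi)=0$ in this interval expresses $R$ as a positive combination of all the other $R_j$, which forces $\operatorname{rank}R=m$. If $\operatorname{rank}R<m$, we are done.

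Otherwise, by varying the blocks of $N$ at $\pm\omega$, we can make $R$ any positive definite Hermitian matrix while keeping the residues at the other frequencies fixed. The equation $\Psi(\xi)=0$ becomes

$$\frac{2\xi\operatorname{Re}R+2i\omega\operatorname{Im}R}{\xi^2-\omega^2}+\Psi_0(\xi)=0,$$

where $\Psi_0$ is fixed and real and imaginary parts are taken entrywise. For $\xi\ne0$ this determines $R$ as a smooth function of $\xi$. For $\xi=0$ it determines $\operatorname{Im}R$. Since $m\ge2$, the matrices $R$ so obtained form a null set among the Hermitian matrices. Any positive definite $R$ outside this set gives the required $N$. □

The first step of the next proof is a version of the stability of damped Newton steps used by Benner and Byers [1].

**Lemma A.1.** *For a semisimple equation, $\Omega$ is connected.*

*Proof.* Let $X_0\in\Omega$, and write $E=E_k$ and $E'=E_{k+1}\ge0$. For $0<t\le1$ put $A_t=A_+-D((1-t)E+tE')$. The Newton equation $(\Delta_E-L)E'=EDE$ gives

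$$E'A_t+A_t^TE'=-(1-t)EDE-t(E'-E)D(E'-E)-tE'DE'.$$

Suppose that $A_tx=\lambda x$ with $x\ne0$ and $\operatorname{Re}\lambda\ge0$. Evaluating this identity on $x$ gives $DE'x=DEx=0$. Then $(A-DX_k)x=\lambda x$, which is impossible. So the segment from $X_k$ to $X_{k+1}$ lies in $\Omega$.

For large $k$, Lemma 2.5 shows that $\mathcal R'$ is invertible along the segment from $X_k$ to $X_++t_kN(X_0)$. No closed-loop eigenvalue can reach the imaginary axis along this segment, so it also lies in $\Omega$. Every point of $\Omega$ is thus joined within $\Omega$ to the convex set $X_++\mathcal N_+\subset\Omega$. □
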